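\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\spn}{\operatorname{span}_{\mathbb{F}}}

\title{Symmetric Bessmertny{\u\i} Realizations over Any Field --
A Congruence Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary, self-contained proof of the Bessmertny{\u\i}
Realization Theorem of Elsinger, Orzel, and Welters \cite{EOW26}. Over any
field, this theorem determines which square rational matrices are Schur
complements of linear pencils that are arbitrary, symmetric, homogeneous, or
both. The proof rests on one fact: the Schur complements of symmetric pencils
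are exactly the matrices $V^TMV$ with $M$ a symmetric pencil and $V$ a
rectangular rational matrix. The obstruction in characteristic $2$ is then the
cancellation of the cross terms of a quadratic form, and the symmetric
realizations come from a single $3\times3$ block matrix. The differential
algebra, the classification of symmetric matrices, and the Schur complement
calculus used in \cite{SBW26} are not needed. We also reprove the field
extension theorem of that paper.
\end{abstract}

{\small \textit{MSC2020:} Primary 15A54; Secondary 15A22, 15A63, 93B15}

\section{Introduction}

Throughout, $\F$ is an arbitrary field and $z=(z_1,\ldots,z_n)$ is a tuple of
indeterminates, with polynomial ring $\F[z]$ and rational function field
$\F(z)$. We put $z_0=1$, and for a multi-index $\alpha$ we write
$z^\alpha=z_1^{\alpha_1}\cdots z_n^{\alpha_n}$ and
$|\alpha|=\alpha_1+\cdots+\alpha_n$. The space $\F(z)_d$ consists of $0$ and
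the quotients $p/q$ of nonzero homogeneous polynomials with
$\deg p-\deg q=d$. Our terminology is that of \cite{EOW26,SBW26}.

\begin{definition}
A \textbf{linear pencil} is a matrix $A=A_0+z_1A_1+\cdots+z_nA_n$ with all
$A_i\in\F^{m\times m}$. It is \textbf{symmetric} if $A^T=A$, and
\textbf{homogeneous} if $A_0=0$.
\end{definition}

\begin{definition}
A \textbf{Bessmertny{\u\i} realization (BR)} of $F\in\F(z)^{k\times k}$ over
$\F(z)$ is a representation
\[
F=A/A_{22}:=A_{11}-A_{12}A_{22}^{-1}A_{21},
\]
where $A=[A_{ij}]_{i,j=1,2}$ is a linear pencil whose block $A_{22}$ is
invertible over $\F(z)$. It is called an \textbf{SBR} if $A$ is symmetric, an
\textbf{hBR} if $A$ is homogeneous, and an \textbf{hSBR} if $A$ is both.
\end{definition}

In characteristic $2$, realizability is governed by the spaces
\begin{align*}
\cS(z)&=\spn\{q_0^2+z_1q_1^2+\cdots+z_nq_n^2: q_i\in\F(z)\},\\
\cS_h(z)&=\spn\{z_1q_1^2+\cdots+z_nq_n^2: q_i\in\F(z)_0\}.
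\end{align*}
Each is also spanned by the individual terms $z_iq_i^2$ in its definition,
since all but one of the $q_i$ may be zero. The following is the
\textit{Bessmertny{\u\i} Realization Theorem} of \cite{EOW26}. For
$\F=\mathbb{C}$ it goes back to Bessmertny{\u\i} \cite{Bes02} (see also
\cite{SW21}).

\begin{theorem}[Elsinger--Orzel--Welters]\label{thm:main}
For every $F\in\F(z)^{k\times k}$ the following hold.
\begin{itemize}
\item[(a)] A BR of $F$ exists.
\item[(b)] An hBR exists exactly when $F\in\F(z)_1^{k\times k}$.
\item[(c)] An SBR exists exactly when $F$ is symmetric and at least one of
these conditions is met: {\upshape(i)} $n=1$; {\upshape(ii)} $\chr(\F)\ne2$;
{\upshape(iii)} $n\ge2$, $\chr(\F)=2$, and $F_{ll}\in\cS(z)$ for
$l=1,\ldots,k$.
\item[(d)] An hSBR exists exactly when $F$ is symmetric,
$F\in\F(z)_1^{k\times k}$, and at least one of these conditions is met:
{\upshape(i)} $n\in\{1,2\}$; {\upshape(ii)} $\chr(\F)\ne2$; {\upshape(iii)}
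$n\ge3$, $\chr(\F)=2$, and $F_{ll}\in\cS_h(z)$ for $l=1,\ldots,k$.
\end{itemize}
\end{theorem}

We know of two earlier proofs. In \cite{EOW26}, realizations are assembled from
seven operations on Schur complements, and the necessity of the diagonal
conditions comes from a long elimination argument adapted from \cite{GMT13}.
Sinha Babu and Welters \cite{SBW26} shortened the necessity part considerably.
They differentiate a scalar realization, apply Albert's theorems on symmetric
matrices in characteristic $2$ \cite{Alb38} to the derivatives, and recover $F$
using the field of constants of the formal partial derivatives. For existence
they rely on the seven operations and on ample subspaces of a Jordan algebra.
Our aim is to prove all of Theorem \ref{thm:main} without these tools and
without quoting any result beyond elementary linear algebra. Both directions
will follow from the next criterion.

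\begin{theorem}\label{thm:congruence}
A matrix $F\in\F(z)^{k\times k}$ has an SBR if and only if
\[
F=V^TMV
\]
for some $m$, some $m\times m$ symmetric linear pencil $M$, and some
$V\in\F(z)^{m\times k}$.
\end{theorem}

The ``only if'' half is a one-line identity, and it already explains
characteristic $2$. Indeed, a diagonal entry of $V^TMV$ is
\begin{equation}\label{eq:cross}
v^TMv=\sum_j M_{jj}v_j^2+2\sum_{i<j}M_{ij}v_iv_j,
\end{equation}
where $v$ is a column of $V$, and the first sum lies in $\cS(z)$. The ``if''
half uses the following well-known lemma, which we prove in
Sec.~\ref{sec:linear}.

\begin{lemma}\label{lem:linear}
Every $V\in\F(z)^{m\times k}$ can be written as $V=CL^{-1}B$, where $B$ and $C$
are matrices over $\F$ and $L$ is a linear pencil invertible over $\F(z)$.
\end{lemma}

The ingredients have precedents. Writing a Schur complement as a congruence is
classical. Decompositions of this kind characterize Schur complements of
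homogeneous pencils with positive semidefinite coefficients; see \cite{KV04}
and \cite[Theorem 3.1]{BKV14}. Our block matrix \eqref{eq:realizer} is a
bordered matrix of Lagrange multiplier type, similar to the symmetric block
Kronecker linearizations of \cite{FPS16}. Splitting off the diagonal, passing
from $p/q$ to $pq$, and dehomogenizing are all done in
\cite[Sec.~2.4]{EOW26}. In characteristic $2$, Theorem \ref{thm:congruence} is
close to the description of the SBRs as an ample hull in
\cite[Theorem 4]{SBW26}, which is deduced there from the diagonal conditions
and \cite[Theorem 4.2]{EOW26}. The simplification comes from proving the
criterion first and directly, so that the diagonal conditions follow from it.

The approach has two further applications. The first is a size bound. Suppose
$F=P/q\in\F(z)^{k\times k}$ has an SBR, where $q$ and the entries of $P$ are
polynomials of total degree at most $d$. Then $F$ has an SBR whose pencil has
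size $k+2k\binom{n+d}{n}$. The second is a proof, free of derivations, of the
field extension theorem \cite[Theorem 3]{SBW26}.

\begin{theorem}[Sinha Babu--Welters]\label{thm:extension}
Let $\K\supseteq\F$ be a field and let $w=(z_1,\ldots,z_N)$, $N\ge n$, be
indeterminates over $\K$. If $F\in\F(z)^{k\times k}$ has a realization over
$\K(w)$ of one of the types BR, SBR, hBR, hSBR, then it has one of the same
type over $\F(z)$.
\end{theorem}

Secs.~\ref{sec:linear}, \ref{sec:congruence}, and \ref{sec:main} prove Lemma
\ref{lem:linear}, Theorem \ref{thm:congruence}, and Theorem \ref{thm:main}, in
that order. Sec.~\ref{sec:extension} treats field extensions. The appendix
contains the size bound and a dimension count.

\section{Linear Representations}\label{sec:linear}

Representations as in Lemma \ref{lem:linear} are standard in realization
theory, where they are often built by induction on rational expressions (see,
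e.g., \cite{HMS18}). For commuting variables, one linear system of companion
type suffices.

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Choose a common denominator $q\ne0$ and an integer $d$ such that
\[
q=\sum_{|\alpha|\le d}c_\alpha z^\alpha,\qquad
V=\frac1q\sum_{|\alpha|\le d}z^\alpha V_\alpha,\qquad
c_\alpha\in\F,\quad V_\alpha\in\F^{m\times k}.
\]
For each $\alpha\ne0$ fix one factorization $z^\alpha=z_iz^{\alpha'}$ with
$i\ge1$. Consider the following equations in unknowns
$X_\alpha\in\F(z)^{k\times k}$, $|\alpha|\le d$:
\[
\sum_{|\alpha|\le d}c_\alpha X_\alpha=I_k,\qquad
X_\alpha-z_iX_{\alpha'}=0\quad(0<|\alpha|\le d).
\]
There are as many equations as unknowns. So if $X$ is the block column of the
$X_\alpha$, the system reads $LX=B$ with $L$ a square linear pencil and $B$
constant. The equations on the right say that $X_\alpha=z^\alpha X_0$ for all
$\alpha$, and the one on the left then says that $qX_0=I_k$. Thus the system
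has exactly one solution, $X_\alpha=(z^\alpha/q)I_k$, and so $L$ is invertible.
If $C$ is the block row of the $V_\alpha$, then $V=CX=CL^{-1}B$.
\end{proof}

\section{Proof of Theorem \ref{thm:congruence}}\label{sec:congruence}

Suppose $F=A/A_{22}$ with $A$ a symmetric linear pencil. Then we may take
$M=A$, because
\begin{equation}\label{eq:identity}
V=\begin{bmatrix}I_k\\-A_{22}^{-1}A_{21}\end{bmatrix}
\quad\text{satisfies}\quad
V^TAV=V^T\begin{bmatrix}F\\0\end{bmatrix}=F.
\end{equation}

Conversely, suppose $F=V^TMV$ with $M$ a symmetric linear pencil. Write
$V=CL^{-1}B$ by Lemma \ref{lem:linear}, and form the symmetric linear pencil
\begin{equation}\label{eq:realizer}
A=\left[\begin{array}{c|c}A_{11}&A_{12}\\\hline A_{21}&A_{22}\end{array}\right]
=\left[\begin{array}{c|cc}
0&0&B^T\\\hline
0&C^TMC&-L^T\\
B&-L&0
\end{array}\right].
\end{equation}
The block $A_{22}$ is invertible because $L$ is. The matrices $X=L^{-1}B$ and
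$Y=(L^T)^{-1}C^TMCX$ satisfy
$A_{22}\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]=-A_{21}$. Hence
\[
A/A_{22}=A_{12}\begin{bmatrix}X\\Y\end{bmatrix}=B^TY=(CX)^TM(CX)=V^TMV=F,
\]
so $F$ has an SBR. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\textit{Statement (a).} Lemma \ref{lem:linear} gives
$F=CL^{-1}B=\left[\begin{smallmatrix}0&C\\B&-L\end{smallmatrix}\right]/(-L)$.

\medskip\noindent
\textit{Statement (c).} Let $\cC$ be the set of $k\times k$ matrices $V^TMV$
with $M$ a symmetric linear pencil and $V$ rational. By Theorem
\ref{thm:congruence}, these are exactly the matrices with an SBR.

Every $F=V^TMV\in\cC$ is symmetric. If $\chr(\F)=2$, then \eqref{eq:cross}
gives
\begin{equation}\label{eq:diagonal}
F_{ll}=\sum_jM_{jj}V_{jl}^2\in\cS(z),
\end{equation}
since each entry $M_{jj}$ is an $\F$-linear combination of $1,z_1,\ldots,z_n$.
This proves necessity.

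For sufficiency, note that $\cC$ is closed under addition: stack the matrices
$V$ and take the direct sum of the pencils $M$. It also contains
\[
G+G^T=\begin{bmatrix}I_k\\G\end{bmatrix}^T
\begin{bmatrix}0&I_k\\I_k&0\end{bmatrix}
\begin{bmatrix}I_k\\G\end{bmatrix}
\quad\text{and}\quad
cz_ir^2e_le_l^T=(re_l^T)^T\,[cz_i]\,(re_l^T)
\]
for all $G\in\F(z)^{k\times k}$, $c\in\F$, $r\in\F(z)$, and $0\le i\le n$,
where $e_1,\ldots,e_k$ is the standard basis of $\F^k$. Now let $F$ be
symmetric. If $\chr(\F)\ne2$, then $F=G+G^T\in\cC$ with $G=F/2$, which settles
(ii). If all $F_{ll}\in\cS(z)$, let $G$ be the strictly upper triangular part
of $F$. Then
\[
F=G+G^T+\sum_{l=1}^kF_{ll}\,e_le_l^T\in\cC,
\]
which settles (iii). It settles (i) as well, because $\cS(z)=\F(z)$ when $n=1$:
any quotient of polynomials $p/q=pq/q^2$ is an $\F$-linear combination of terms
$(z_1^j/q)^2$ and $z_1(z_1^j/q)^2$.

\medskip\noindent
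\textit{Statements (b) and (d).} The entries of
$y=(z_1/z_n,\ldots,z_{n-1}/z_n)$ are algebraically independent over $\F$, and
\[
\F(z)_0=\F(y),\qquad \F(z)_1=z_n\F(y),\qquad \cS_h(z)=z_n\cS(y).
\]
The identity
\[
z_1A_1+\cdots+z_nA_n=z_n(A_n+y_1A_1+\cdots+y_{n-1}A_{n-1})
\]
is a bijection between homogeneous linear pencils in $z$ and linear pencils in
$y$. It preserves symmetry and the invertibility of blocks, and corresponding
Schur complements differ by the factor $z_n$. Hence $F$ has an hBR (hSBR) if
and only if $F/z_n$ has entries in $\F(y)$ and has a BR (SBR) over $\F(y)$.

For $n\ge2$, statements (b) and (d) are therefore (a) and (c) in the $n-1$
variables $y$. For $n=1$ we have $\F(y)=\F$. Every constant square matrix $H$
has the realization $\operatorname{diag}(H,1)/[1]$, and $H$ has a symmetric
realization exactly when it is symmetric. \qed

\begin{remark}\upshape
Formula \eqref{eq:diagonal} holds for any number of variables. For $k=1$,
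applying it to $F$ over $\F(z)$ and to $F/z_n$ over $\F(y)$ gives the two parts
of \cite[Theorem 2]{SBW26}. The proof in that paper uses, in effect, the same
vector $V$ as \eqref{eq:identity}, through the formula
$\partial F/\partial z_i=V^TA_iV$. Since $F$ itself equals $V^TAV$, there is no
need to differentiate, and by \eqref{eq:cross} there is no need to diagonalize
$A_i$.
\end{remark}

\section{Proof of Theorem \ref{thm:extension}}\label{sec:extension}

We first restate the diagonal conditions in a form that does not mention the
field. The lemma below takes the place of
\cite[Lemma 2 and Corollary 1]{SBW26}.

\begin{lemma}\label{lem:parity}
Let $\chr(\F)=2$ and $p,q\in\F[z]$ with $q\ne0$. Then $p/q\in\cS(z)$ if and
only if every monomial occurring in $pq$ has at most one odd exponent.
Moreover, $\cS_h(z)=\cS(z)\cap\F(z)_1$.
\end{lemma}

\begin{proof}
Write $\F[z]=W\oplus W'$, where $W$ is spanned by the monomials
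$z_iz^{2\beta}$ with $0\le i\le n$, and $W'$ by all other monomials. If
$pq=\sum c_{i\beta}z_iz^{2\beta}\in W$, then
\begin{equation}\label{eq:expansion}
\frac pq=\sum_{i,\beta}c_{i\beta}\,z_i\Big(\frac{z^\beta}{q}\Big)^2\in\cS(z).
\end{equation}
Conversely, if $p/q\in\cS(z)$, then $pq=q^2(p/q)\in\cS(z)$. Clearing
denominators, we find $0\ne h\in\F[z]$ such that $h^2pq$ is an $\F$-linear
combination of terms $z_ig^2$ with $g\in\F[z]$. In characteristic $2$ the
square of a polynomial has only even exponents. So $h^2pq\in W$, and
multiplication by $h^2$ preserves both $W$ and $W'$. The $W'$-component of $pq$
is therefore annihilated by $h^2$, and hence is zero.

Clearly $\cS_h(z)\subseteq\cS(z)\cap\F(z)_1$. A nonzero element of the
intersection is $p/q$ with $p,q$ homogeneous of degrees $d+1,d$. Then $pq\in W$
is homogeneous of degree $2d+1$, so every nonzero term of \eqref{eq:expansion}
has $i\ge1$ and $|\beta|=d$. Thus $z^\beta/q\in\F(z)_0$ and $p/q\in\cS_h(z)$.
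\end{proof}

For example, in characteristic $2$ the function $z_1z_2$ has no SBR, whereas
$z_1z_2/(z_1+z_2)$ has an hSBR.

\begin{proof}[Proof of Theorem \ref{thm:extension}]
A BR always exists, by Theorem \ref{thm:main}(a).

For SBRs, write $F_{ll}=p_l/q_l$ with $p_l,q_l\in\F[z]$. By Theorem
\ref{thm:main}(c) and Lemma \ref{lem:parity}, an SBR exists if and only if
$F^T=F$ and, in characteristic $2$, no monomial of any $p_lq_l$ has more than
one odd exponent. (In one variable the last condition is automatic.) This
criterion is the same over $\F(z)$ as over $\K(w)$.

For hBRs, by Theorem \ref{thm:main}(b) it suffices to show that
$\F(z)\cap\K(w)_1\subseteq\F(z)_1$. Let $0\ne p/q=a/b$, where $p,q\in\F[z]$ and
$a,b\in\K[w]$ are homogeneous with $\deg a=\deg b+1$. Let $p^*,q^*$ be the
homogeneous parts of $p,q$ of highest degree. From $pb=qa$ we get $p^*b=q^*a$,
so $p/q=p^*/q^*\in\F(z)_1$.

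Finally, by Theorem \ref{thm:main} and the last assertion of Lemma
\ref{lem:parity}, a matrix has an hSBR if and only if it has both an SBR and an
hBR. So this case follows from the previous two.
\end{proof}

\section*{Appendix: Sizes and Dimensions}

We first prove the size bound from the introduction. Let $F=P/q$ have an SBR,
where $q$ and the entries of $P$ have total degree at most $d$. Construct
$F=V^TMV$ as in Sec.~\ref{sec:main}, using $G=F/2$ if $\chr(\F)\ne2$. If
$\chr(\F)=2$, expand each diagonal entry $P_{ll}/q$ by \eqref{eq:expansion},
where $2|\beta|\le\deg(P_{ll}q)\le2d$. In both cases every entry of $qV$ is a
polynomial of degree at most $d$. The pencil $L$ of Sec.~\ref{sec:linear} then
has size $k\binom{n+d}{n}$, however many rows $V$ has. Therefore
\eqref{eq:realizer} has size $k+2k\binom{n+d}{n}$. We do not claim that this is
minimal.

Lemma \ref{lem:parity} also recovers the dimension counts of \cite{SBW26}. Let
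$\chr(\F)=2$ and $z^2=(z_1^2,\ldots,z_n^2)$. The monomials $z^\varepsilon$ with
$\varepsilon\in\{0,1\}^n$ span $\F(z)$ over $\F(z^2)$, because $p/q=pq/q^2$.
They are independent, as one sees by clearing denominators and sorting
monomials by the parities of their exponents. Next,
$\cS(z)=\sum_{i=0}^nz_i\F(z^2)$: all squares lie in $\F(z^2)$, and every
$z_ia/b$ with $a,b\in\F[z^2]$, $b\neq0$, passes the test of Lemma
\ref{lem:parity}. Thus, over $\F(z^2)$, the scalar functions with an SBR form a
subspace of dimension $n+1$ in a space of dimension $2^n$. Applying this to $y$
and multiplying by $z_n$, we find that $\cS_h(z)$ and $\F(z)_1$ have dimensions
$n$ and $2^{n-1}$ over $\F(y^2)$.

\end{document}
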